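# Optimality of CG and Symmetric Lanczos Methods Among Deterministic Matrix-Vector Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li constructed $n\times n$ positive definite systems on which the Conjugate Gradient (CG) method follows its Chebyshev error bound at every step $k<n$. Could a solver do better by multiplying $A$ with vectors outside the Krylov subspace? We prove that, for every real symmetric positive definite system $Ax=b$ and every deterministic algorithm using $k$ matrix-vector products, there is an orthogonal $U$ fixing $b$ such that the algorithm's error on $UAU^T$ is at least that of the $(k+1)$st CG iterate. This bound is exact and needs no relation between $k$ and $n$. The same holds for MINRES on positive definite systems. For the Rayleigh quotient approximating an extreme eigenvalue whose eigenspace is not orthogonal to $b$, the Lanczos algorithm is optimal in this sense up to two products.

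Traub and Woźniakowski conjectured that Krylov information is optimal for every orthogonally invariant class of matrices. In general this was known up to a factor of 2. We prove it up to one product for all symmetric positive definite classes, and for arbitrary classes whenever $n/2-1$ products suffice. The one product cannot be removed. We also show that without these restrictions the factor 2 is sharp: for each even $n$, there is a real nonsymmetric class that is solved exactly with $n/2$ products, while Krylov information needs at least $n-1$ at small tolerances.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, and let

$$\mathcal K_k\equiv\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.$$

In exact arithmetic, which we assume throughout, the $k$th CG iterate $x_k$ minimizes $\|b-Ax\|_{A^{-1}}$ over $\mathcal K_k$, and the $k$th MINRES iterate minimizes $\|b-Ax\|_2$. Each costs $k$ products with $A$. If $\kappa$ is the condition number of $A$, Meinardus' bound [7] reads

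$$\frac{\|b-Ax_k\|_{A^{-1}}}{\|b\|_{A^{-1}}}\le 2\left[\Delta_\kappa^k+\Delta_\kappa^{-k}\right]^{-1},\qquad \Delta_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{1.1}$$

Li [6] showed that one system, with translated Chebyshev zeros as eigenvalues, has errors comparable to (1.1) for all $1\le k<n$. He gave a similar example for the Lanczos algorithm, and proposed both as test problems for solvers. His lower bounds concern only vectors in $\mathcal K_k$, however, and a solver is free to multiply $A$ with any vector. So we ask:

$$\textit{is a problem that is slow for CG also slow for every other matrix-vector algorithm?}\tag{1.2}$$

To make this precise, fix a unit vector $b$. A *$k$-product algorithm* chooses $q_1,\dots,q_k\in\mathbb R^n$ in turn, receives $Aq_j$ after choosing $q_j$, and then outputs a vector. Each choice is a deterministic function of the answers received so far. No continuity or bound on arithmetic cost is imposed.

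For a single matrix an algorithm could have the solution built in, so the basis must be hidden. Let $\mathcal U$ be the group of orthogonal $U$ with $Ub=b$. All the systems $UAU^Tx=b$, $U\in\mathcal U$, have the same eigenvalues and the same CG errors. We allow the algorithm to know $A$, but not $U$.

**Earlier work.** Traub and Woźniakowski [16] raised (1.2) for classes of matrices. Let $F$ be a set of nonsingular matrices that is invariant under orthogonal similarity, and let $0<\varepsilon<1$. Consider the least $k$ that guarantees $\|b-Ax\|_2\le\varepsilon$ for all $A\in F$. We denote it by

- $m(\varepsilon)$ if any $k$-product algorithm is allowed;
- $m^{\rm Kr}(\varepsilon)$ if the algorithm must use *Krylov information*, $q_j=A^{j-1}b$;
- $m^{\rm MR}(\varepsilon)$ if $x$ is the vector of minimal residual in $\mathcal K_k$ (MINRES or GMRES).

Clearly $m\le m^{\rm Kr}\le m^{\rm MR}$. Traub and Woźniakowski proved $m^{\rm MR}\le m^{\rm Kr}+1$ and conjectured that Krylov information is optimal for every such $F$. Chou [1], building on Nemirovsky and Yudin [11], proved

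$$m^{\rm Kr}(\varepsilon)\le 2m(\varepsilon)+2.\tag{1.3}$$

Nemirovsky [9] obtained $m^{\rm Kr}=m$ for several important classes, provided $m\le(n-3)/2$; see also [10] and the survey [17, Section 5]. The restriction of [16] to Krylov information was a main objection in Parlett's critique [12]. Recent lower bounds [2, 14] allow randomized algorithms, but they concern the worst matrix of a given condition number, require large $n$, and lose constant factors in $k$.

These results leave (1.2) open. Doubling the number of steps can square the error, and the range $k\ge n/2$, which is half of the range in Li's examples, is not covered.

**Results.** Our main result, Theorem 4.1, says the following.

> For every symmetric positive definite $A$ and every $k$, the smallest error that a $k$-product algorithm can guarantee on all $UAU^T$, $U\in\mathcal U$, equals the error of the $(k+1)$st CG iterate.

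For classes, Theorem 4.2 gives

$$m^{\rm Kr}(\varepsilon)\le m^{\rm MR}(\varepsilon)\le m(\varepsilon)+1\tag{1.4}$$

if either $F$ consists of symmetric positive definite matrices or $m(\varepsilon)\le n/2-1$. Theorem 5.1 shows that for nonsymmetric classes the factor 2 in (1.3) does appear, already at $m(\varepsilon)=n/2$.

The main new idea is a way of choosing $U$. Each time the algorithm presents a vector, we rotate the unexplored part of the space so as to maximize that vector's Rayleigh quotient. The explored subspace then gains at most one dimension per product, instead of two. It becomes a rational Krylov subspace whose poles are of no help in solving the system.

Section 2 sets up the rotations and treats $k\le n/2-1$. Section 3 studies the maximization problem and proves the key comparison. Section 4 applies it to CG and MINRES. Section 5 gives examples showing that the hypotheses are needed. Section 6 treats the Lanczos algorithm, and Section 7 concludes.

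**Notation.** All vectors and matrices are real. For a given algorithm and $U\in\mathcal U$, we write $x(U)$ for $U^T$ times the output of the algorithm on $UAU^T$. The error of the algorithm on the rotated problem is then the error of $x(U)$ on the original one.

For symmetric $A$, $\lambda_1$ is the smallest eigenvalue. A *weight* is a positive nondecreasing function $g$ on $[\lambda_1,\infty)$. For any positive function $g$ we set $\|x\|_g=(x^Tg(A)x)^{1/2}$. If $A$ is positive definite and $x_*=A^{-1}b$, the weights $1,\lambda,\lambda^2$ turn $\|x_*-x\|_g$ into $\|x_*-x\|_2$, $\|b-Ax\|_{A^{-1}}$ and $\|b-Ax\|_2$, respectively.

## 2 Rotating a matrix against an algorithm

In this section $A$ need not be symmetric. We construct subspaces $W_0=\operatorname{span}\{b\}\subseteq W_1\subseteq\cdots$ by

$$p_j=w_j+y_j,\quad w_j\in W_{j-1},\quad y_j\perp W_{j-1},\qquad W_j=W_{j-1}+\operatorname{span}\{p_j,Ap_j\}.\tag{2.1}$$

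The algorithm will dictate $w_j$ and the length of $y_j$. A *rule* is any prescription that, given these and the earlier steps, selects the direction of $y_j$ in $W_{j-1}^\perp$.

The first lemma is the resisting-oracle construction of [11, 1], with the rule left free. The second is the reflection argument of [16].

**Lemma 2.1** *For every rule and every $k$-product algorithm, there are $U\in\mathcal U$ and a sequence (2.1) obeying the rule such that the algorithm, run on $UAU^T$, chooses $q_j=Up_j$ for $1\le j\le k$.*

*Proof:* Put $U_0=I$. Suppose that on $U_{j-1}AU_{j-1}^T$ the first $j-1$ choices are $U_{j-1}p_i$, and let $q_j$ be the next one. Write $U_{j-1}^Tq_j=w_j+y'$ with $w_j\in W_{j-1}$ and $y'\perp W_{j-1}$. Let the rule select $y_j\perp W_{j-1}$ of length $\|y'\|_2$.

There is an orthogonal $H$ that fixes $W_{j-1}$ pointwise and maps $y_j$ to $y'$. Set $U_j=U_{j-1}H$. For $i<j$ both $p_i$ and $Ap_i$ lie in $W_{j-1}$, so replacing $U_{j-1}$ by $U_j$ changes none of the first $j-1$ choices or answers. The $j$th choice is therefore still $q_j$, and $q_j=U_jp_j$. Take $U=U_k$. ■

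**Lemma 2.2** *Suppose that on $UAU^T$, $U\in\mathcal U$, an algorithm chooses $Up_1,\dots,Up_k$. Let the subspace $W$ contain $b$ and all $p_j$ and $Ap_j$. Then for every $x_*\in\mathbb R^n$ and every norm there is $U'\in\mathcal U$ with*

$$\|x_*-x(U')\|\ge\min_{x\in W}\|x_*-x\|.$$

*Proof:* Let $R$ equal $I$ on $W$ and $-I$ on $W^\perp$. Then $UR\in\mathcal U$ and $(UR)A(UR)^TUp_j=UAp_j$. The algorithm thus receives the same answers for $U$ and $UR$, which gives $x(UR)=Rx(U)$. The midpoint of $x(U)$ and $x(UR)$ lies in $W$. By the triangle inequality one of $U$ and $UR$ serves as $U'$. ■

Taking $U=I$ and $W=\mathcal K_{k+1}$ recovers $m^{\rm MR}\le m^{\rm Kr}+1$.

When the dimension is large enough, we can keep $W_k$ orthogonal to one vector that certifies the error of the Krylov subspace. The next theorem has essentially the range of Nemirovsky's result [9], but holds for each individual matrix.

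**Theorem 2.1** *Let $n\ge2k+2$, and let $A\in\mathbb R^{n\times n}$, $x_*\in\mathbb R^n$ and the norm be arbitrary. For every $k$-product algorithm there is $U\in\mathcal U$ with*

$$\|x_*-x(U)\|\ge\min_{x\in\mathcal K_{k+1}}\|x_*-x\|.\tag{2.2}$$

*Proof:* By duality there is $z\perp\mathcal K_{k+1}$, of dual norm at most 1, such that $z^Tx_*$ equals the right-hand side of (2.2). We maintain

$$(A^T)^iz\perp W_j\quad\text{for }0\le i\le k-j.\tag{2.3}$$

This holds for $j=0$. At step $j$, choose $y_j$ orthogonal to $W_{j-1}$ and to $(A^T)^iz$ for $0\le i\le k-j+1$. This is possible because the number of conditions is at most

$$(2j-1)+(k-j+2)\le2k+1<n.$$

Then $p_j\perp(A^T)^iz$ for $i\le k-j+1$, hence $Ap_j\perp(A^T)^iz$ for $i\le k-j$, and (2.3) follows.

In the end $z\perp W_k$. So $\|x_*-x\|\ge z^Tx_*$ for all $x\in W_k$, and Lemmas 2.1 and 2.2 apply. ■

This rule may spend two dimensions on each product. To go past $k=n/2$ we need a rule that spends only one.

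## 3 A maximization problem

In this section $A$ is symmetric. Given a subspace $W\ne\mathbb R^n$, a vector $w\in W$ and $\rho>0$, consider

$$\max\left\{(w+y)^TA(w+y):\ y\perp W,\ \|y\|_2=\rho\right\}.\tag{3.1}$$

Its optimality conditions are familiar from trust region methods [3, 8].

**Lemma 3.1** *Let $y$ solve (3.1), and let $p=w+y$. There is $\xi\in\mathbb R$ such that*

$$(\xi I-A)p\in W,\qquad d^TAd\le\xi\,d^Td\quad\text{for all }d\perp W.\tag{3.2}$$

*Proof:* By Lagrange's rule, the projection of $Ap$ onto $W^\perp$ is $\xi y$ for some $\xi$. This is the first assertion.

If $d\perp W$ and $d^Ty\ne0$, there is $t\ne0$ with $\|y+td\|_2=\rho$, that is, with $2t\,d^Ty=-t^2d^Td$. Then

$$0\ge(p+td)^TA(p+td)-p^TAp=t^2(d^TAd-\xi\,d^Td).$$

The remaining $d$ are covered by continuity. ■

The *maximal rule* selects $y_j$ in (2.1) by solving (3.1) whenever the prescribed length is positive. Under this rule each step has one of two forms:

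- **(K)** $p_j\in W_{j-1}$ and $W_j=W_{j-1}+\operatorname{span}\{Ap_j\}$.
- **(P)** $W_{j-1}\ne\mathbb R^n$ and $W_j=W_{j-1}+\operatorname{span}\{p_j\}$, where (3.2) holds with $p=p_j$, $W=W_{j-1}$ and some $\xi=\xi_j$.

Indeed, in the second case (3.2) puts $Ap_j$ in $W_{j-1}+\operatorname{span}\{p_j\}$. We call a sequence $\operatorname{span}\{b\}=W_0\subseteq\dots\subseteq W_k$ made of such steps a *maximal chain*.

Step (P) is a rational Krylov step [13] with pole $\xi_j$. The pole may lie well inside the spectrum of $A$. What matters is that it lies above the Rayleigh quotient of every vector in $W_{j-1}^\perp$.

**Theorem 3.1** *Let $A-\sigma I$ be positive semidefinite, and positive definite on $b^\perp$. Let $x_*$ satisfy $(A-\sigma I)x_*\in\operatorname{span}\{b\}$. Then for every maximal chain and every weight $g$,*

$$\min_{x\in W_k}\|x_*-x\|_g\ \ge\ \min_{x\in\mathcal K_{k+1}}\|x_*-x\|_g.\tag{3.3}$$

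*Proof:* Let $e$ be the error of the best approximation to $x_*$ from $\mathcal K_{k+1}$ in $\|\cdot\|_g$. We may assume $e\neq0$. Put $h=1/g$ and $z_0=g(A)e$. Then

$$z_0\perp\mathcal K_{k+1},\qquad z_0^Tx_*=\|e\|_g^2,\qquad\|z_0\|_h=\|e\|_g.$$

We construct $z_1,\dots,z_k$ such that

$$A^iz_j\perp W_j\ \ (0\le i\le k-j),\qquad z_j^Tx_*=z_{j-1}^Tx_*,\qquad\|z_j\|_h\le\|z_{j-1}\|_h.\tag{3.4}$$

The first relation holds for $j=0$. Suppose it holds for $j-1$.

In a step (K), take $z_j=z_{j-1}$. For $i\le k-j$ we have $(A^iz_j)^TAp_j=(A^{i+1}z_{j-1})^Tp_j=0$, so (3.4) holds.

In a step (P), write $\xi=\xi_j$. Since $W_{j-1}^\perp$ is a nonzero subspace of $b^\perp$, (3.2) gives $\xi>\sigma$ and $\xi\ge\lambda_1$. Set

$$B=\frac{\xi I-A}{\xi-\sigma}=I-\frac{A-\sigma I}{\xi-\sigma},\qquad z_j=Bz_{j-1}.$$

We check the three relations in turn.

*Orthogonality.* Let $i\le k-j$. The vector $A^iz_j$ is a combination of $A^iz_{j-1}$ and $A^{i+1}z_{j-1}$, so it is orthogonal to $W_{j-1}$. Also $(A^iz_j)^Tp_j=(A^iz_{j-1})^TBp_j=0$, because $Bp_j\in W_{j-1}$.

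*The value at $x_*$.* We have $Bx_*-x_*\in\operatorname{span}\{b\}$ and $z_{j-1}\perp b$. Hence $z_j^Tx_*=z_{j-1}^TBx_*=z_{j-1}^Tx_*$.

*The norm.* Consider the symmetric bilinear form $[d,d']=d^Th(A)Bd'$. Since $h$ is nonincreasing,

$$h(\lambda)(\xi-\lambda)\ge h(\xi)(\xi-\lambda)$$

for every eigenvalue $\lambda$, on either side of $\xi$. Therefore (3.2) gives

$$[d,d]\ge h(\xi)\,d^TBd\ge0\quad\text{for }d\perp W_{j-1}.$$

Moreover $[d,d]\le\|d\|_h^2$ for all $d$, because the eigenvalues of $B$ are at most 1. Both $z_{j-1}$ and $z_j$ lie in $W_{j-1}^\perp$, where the form is positive semidefinite. The Cauchy–Schwarz inequality on that subspace yields

$$\|z_j\|_h^2=[z_j,z_{j-1}]\le[z_j,z_j]^{1/2}\,[z_{j-1},z_{j-1}]^{1/2}\le\|z_j\|_h\|z_{j-1}\|_h.$$

This proves (3.4). Finally, for $x\in W_k$,

$$\|e\|_g^2=z_k^T(x_*-x)\le\|z_k\|_h\|x_*-x\|_g\le\|e\|_g\|x_*-x\|_g,$$

which is (3.3). ■

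REMARK 3.1 The update of $z_j$ resembles the filtering in implicit restarting [15]. The matrix $B$ need not be a contraction, since $A$ can have eigenvalues far above $\xi$. The orthogonality in (3.4) is what prevents those eigenvalues from increasing the norm.

## 4 Optimality of CG and MINRES

**Theorem 4.1** *Let $A$ be symmetric positive definite, $x_*=A^{-1}b$, $g$ a weight, and $k\ge0$. For every $k$-product algorithm there is $U\in\mathcal U$ such that*

$$\|x_*-x(U)\|_g\ \ge\ \min_{x\in\mathcal K_{k+1}}\|x_*-x\|_g.\tag{4.1}$$

*Some $k$-product algorithm attains equality for all $U\in\mathcal U$.*

*Proof:* Apply Lemma 2.1 with the maximal rule, then Lemma 2.2 with $W=W_k$, and then Theorem 3.1 with $\sigma=0$.

For the last statement, write the minimizer as $\phi(A)b$ with $\deg\phi\le k$. On input $\tilde A=UAU^T$, output $\phi(\tilde A)b$. This takes $k$ products and gives $x(U)=\phi(A)b$. ■

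For $g(\lambda)=\lambda$ and $g(\lambda)=\lambda^2$, the right-hand side of (4.1) is the error of CG and of MINRES after $k+1$ products. Knowing $A$ in advance up to the rotation, and choosing the vectors freely, thus saves at most one product.

The maximal rule depends neither on $k$ nor on $g$. This gives a statement about all steps at once.

**Corollary 4.1** *Let $A$ be symmetric positive definite. Suppose that after $j$ products, for each $j\le k$, a deterministic solver reports an iterate in the span of $b$, the vectors $q_1,\dots,q_j$ and their products. The choice of the $q_j$ is unrestricted. Then there is a single $U\in\mathcal U$ for which the $j$th iterate satisfies (4.1), with $j$ in place of $k$, for all $j\le k$ and all weights.*

*Proof:* Take $U$ from Lemma 2.1 with the maximal rule. Then $U^T$ times the $j$th iterate lies in $W_j$, and $W_0\subseteq\dots\subseteq W_j$ is a maximal chain. ■

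In particular, the explicit errors of Li's examples [6, Theorem 4.1] are lower bounds for every such solver, on one rotated copy and through the whole range of steps. We also obtain the exact minimax error for a given spectral interval. Results of this kind for $k\le(n-3)/2$ are due to Nemirovsky [9, 10].

**Corollary 4.2** *Let $0<\alpha<\beta$, $\kappa=\beta/\alpha$ and $0\le k\le n-2$. Let $F$ consist of all symmetric $n\times n$ matrices with spectrum in $[\alpha,\beta]$. For both the 2-norm and the $A^{-1}$-norm,*

$$\min_{k\text{-product algorithms}}\ \sup_{A\in F}\ \frac{\|b-Ax\|}{\|b\|}=2\left[\Delta_\kappa^{k+1}+\Delta_\kappa^{-(k+1)}\right]^{-1},\tag{4.2}$$

*where $x$ is the output on $A$.*

*Proof:* Let $T$ be the Chebyshev polynomial of degree $k+1$ translated to $[\alpha,\beta]$, and let $L=|T(0)|$. The right-hand side of (4.2) is $1/L$. The vector $x\in\mathcal K_{k+1}$ with $b-Ax=T(A)b/T(0)$ takes $k$ products to form and has relative residual at most $1/L$.

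For the lower bound we use the extremal example of [7, 4]. Let $t_1<\dots<t_{k+2}$ be the extreme points of $T$ on $[\alpha,\beta]$, with Lagrange basis $\ell_i$. Both $T(t_i)$ and $\ell_i(0)$ alternate in sign, so $L=\sum_i|\ell_i(0)|$. Put $\omega_i=|\ell_i(0)|/L$. If $\deg\psi\le k+1$ and $\psi(0)=1$, then

$$1\le L\sum_i\omega_i|\psi(t_i)|\le L\Big(\sum_i\omega_i\psi(t_i)^2\Big)^{1/2}.$$

Choose $A\in F$ having the $t_i$ among its eigenvalues, with $b$ in the span of $k+2$ corresponding eigenvectors. Let the squared components of $b$ be $\omega_i$ for the 2-norm, and proportional to $t_i\omega_i$ for the $A^{-1}$-norm. Every vector in $\mathcal K_{k+1}$ then has relative residual at least $1/L$. Apply Theorem 4.1. ■

We now turn to the conjecture of Traub and Woźniakowski.

**Theorem 4.2** *Let $F$ be an orthogonally invariant class of nonsingular real $n\times n$ matrices. Then (1.4) holds in each of the following cases:*

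1. *every matrix in $F$ is symmetric positive definite;*
2. *$m(\varepsilon)\le n/2-1$.*

*Proof:* Take an algorithm that achieves residual at most $\varepsilon$ on $F$ with $k=m(\varepsilon)$ products. Let $A\in F$. Every $UAU^T$ is in $F$, so $\|b-Ax(U)\|_2\le\varepsilon$ for all $U\in\mathcal U$.

In case 1 apply Theorem 4.1 with $g(\lambda)=\lambda^2$. In case 2 apply Theorem 2.1 with $x_*=A^{-1}b$ and the norm $x\mapsto\|Ax\|_2$. Either way, some vector in $\mathcal K_{k+1}(A,b)$ has residual at most $\varepsilon$. Hence $m^{\rm MR}(\varepsilon)\le k+1$. ■

REMARK 4.1 Theorem 4.1 also holds for $x_*=f(A)b$ when $f(\lambda)=\int_0^\infty(\lambda+t)^{-1}d\mu(t)$ is a convergent integral with $\mu\ge0$, for example $f(\lambda)=\lambda^{-1/2}$.

To see this, we may assume that $\mathcal K_{k+1}$ is not $A$-invariant. Work in the inner product of $\|\cdot\|_g$. Let $P$ project onto the orthogonal complement of $\mathcal K_{k+1}$, and let $C$ be the compression of $A$ to that complement. Put $x_t=(A+tI)^{-1}b$ and $e_t=Px_t$. The space $PA\mathcal K_{k+1}$ is spanned by one vector $d$, so $(C+tI)e_t=c(t)d$ with $c$ continuous. A zero of $c$ would put $x_t$ in $\mathcal K_{k+1}$ and make that space invariant. Hence $c$ has constant sign, and since $C$ is positive definite, $e_s^Tg(A)e_t>0$ for all $s,t\ge0$.

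In the proof of Theorem 3.1, with $\sigma=0$, we now have $e=\int e_s\,d\mu(s)$, so $z_0^Tx_t\ge0$. Each step (P) multiplies this number by $1+t/\xi_j\ge1$. Thus $z_k^Tx_*\ge z_0^Tx_*$, which is all that the last line of that proof needs.

## 5 Examples on which Krylov information is not optimal

### 5.1 The factor 2 for nonsymmetric classes

**Theorem 5.1** *For every even $n$ there is an orthogonally invariant class of real $n\times n$ matrices, with condition numbers at most $5/3$, on which $n/2$ products determine $A^{-1}b$ exactly. For all sufficiently small $\varepsilon>0$,*

$$m(\varepsilon)=n/2,\qquad m^{\rm Kr}(\varepsilon)\ge n-1,\qquad m^{\rm MR}(\varepsilon)=n.$$

*Proof:* Let $F$ consist of all $A=J+S$ with

$$J^T=-J,\quad J^2=-I,\quad S^T=S,\quad JS=-SJ,\quad\|S\|_{\rm F}\le\tfrac14,$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The class is orthogonally invariant. Since $J$ is orthogonal, the singular values of $A$ lie in $[3/4,5/4]$. Also $A^2=S^2-I$.

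*The algorithm.* For $j=1,\dots,n/2$, choose a unit vector $q_j$ orthogonal to all earlier $q_i$ and $Aq_i$. Let $Q=(q_1,\dots,q_{n/2})$. The matrix $M=Q^TAQ$ is upper triangular, and $M+M^T=2Q^TSQ$. Hence

$$\|M\|_2^2\le\|M\|_{\rm F}^2\le\tfrac12\|M+M^T\|_{\rm F}^2\le\tfrac18.$$

For $c\in\mathbb R^{n/2}$ it follows that

$$\|(I-QQ^T)AQc\|_2^2=\|AQc\|_2^2-\|Mc\|_2^2\ge\tfrac7{16}\|c\|_2^2.$$

The orthogonal complement of the columns of $Q$ has dimension $n/2$. So every unit vector $y$ in it has the form $y=(I-QQ^T)AQc$ with $\|c\|_2\le4/\sqrt7$.

Suppose $A'=J'+S'\in F$ gives the same answers, and put $X=A'-A$. Then $XQ=0$. From $A'X+XA=A'^2-A^2$ we get

$$XAQ=(S'^2-S^2)Q.$$

As $S'-S$ is the symmetric part of $X$,

$$\|S'^2-S^2\|_2\le(\|S'\|_2+\|S\|_2)\|S'-S\|_2\le\tfrac12\|X\|_2.$$

Thus $\|Xy\|_2=\|XAQc\|_2\le(2/\sqrt7)\|X\|_2$ for every $y$ as above. Together with $XQ=0$, this gives $\|X\|_2\le(2/\sqrt7)\|X\|_2$, so $X=0$. The answers determine $A$, and $m(\varepsilon)\le n/2$.

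*The lower bounds.* Take the block diagonal matrix with blocks

$$\begin{pmatrix}s_i&-1\\1&-s_i\end{pmatrix},\qquad1\le i\le n/2,$$

where the $s_i>0$ are distinct and small enough for it to lie in $F$. Its eigenvalues $\pm\sqrt{s_i^2-1}$ are distinct. After an orthogonal similarity we may therefore assume that $b,Ab,\dots,A^{n-1}b$ are linearly independent. Then

$$\varepsilon_0=\min_{x\in\mathcal K_{n-1}}\|b-Ax\|_2>0.$$

For $\varepsilon<\varepsilon_0$ we have $m^{\rm MR}(\varepsilon)=n$, and so $m^{\rm Kr}(\varepsilon)\ge n-1$. Case 2 of Theorem 4.2 rules out $m(\varepsilon)\le n/2-1$. ■

### 5.2 One product can be lost for positive definite classes

In case 1 of Theorem 4.2, the inequality $m^{\rm Kr}\le m+1$ cannot be improved to $m^{\rm Kr}=m$. Let $F$ consist of the matrices orthogonally similar to

$$\begin{pmatrix}1&2\\2&5\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&2\\2&6\end{pmatrix}.$$

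Multiply by a unit vector $q$, and write the answer as $y=(a,c)^T$ in an orthonormal basis starting with $q$. In the two cases,

$$a^2-6a+1+c^2=0\quad\text{and}\quad a^2-7a+2+c^2=0,$$

respectively. Unless $y=(1,\pm2)^T$, the answer reveals the trace and hence the matrix.

If $y=(1,\pm2)^T$, exactly two matrices $A,A'$ remain, and the best guaranteed residual is

$$\min_x\max\{\|b-Ax\|_2,\|b-A'x\|_2\}.$$

This expression is absolutely homogeneous in $b$, and is unchanged when a multiple of $y$ is added to $b$. It therefore equals $\gamma\operatorname{dist}(b,\operatorname{span}\{y\})$, where by symmetry $\gamma\le1$ is the same for both signs. Also $\gamma>0$, because $Ax=A'x$ forces $x$ to be a multiple of $q$.

The choice $q=b$ guarantees only $2\gamma/\sqrt5$, whereas $q\perp b$ guarantees $\gamma/\sqrt5$. For $\varepsilon=\gamma/\sqrt5$ we get $m(\varepsilon)=1$ and $m^{\rm Kr}(\varepsilon)=2$.

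### 5.3 Definiteness and determinism

Inequality (4.1) for the residual norm can fail for indefinite $A$. Let

$$A=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\qquad b=(1,0,0)^T,\qquad k=1.$$

Choose $q=(1,1,0)^T$. Then $p=U^Tq=(1,c,s)^T$ with $c^2+s^2=1$. From the answer $UAp$ the algorithm computes

$$b^TAp=1+c,\qquad p^TAp=1+2c+(c+s)^2,$$

$$\|Ap\|_2^2=(1+c)^2+1+2(c+s)+2(c+s)^2.$$

These determine $c$ and $s$. The algorithm therefore knows $U$ on $W=\operatorname{span}\{b,p,Ap\}$, and can output $Ux$ for the best $x\in W$.

We have $W=\mathbb R^3$ unless $(1+c+s)s=(c+s)c$, that is, unless $s\in\{1/2,-1\}$. In those cases $W=\operatorname{span}\{b,p\}$. The plane $AW$ has normal $(c+s,-c-s,s)^T$, so the least squared residual is

$$\frac{(c+s)^2}{2(c+s)^2+s^2}\le\frac8{17}.$$

The same formula with $(c,s)=(1,0)$ shows that the least squared residual over $\mathcal K_2$ is $1/2$, which is larger.

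The example also shows why Theorem 4.1 is restricted to deterministic algorithms. Replace $A$ by the positive definite matrix $A+I$, and let $q-b$ be a uniformly random unit vector orthogonal to $b$. For each $U$, with probability one $W=\mathbb R^3$, and one product gives the exact solution. That solution is not in $\mathcal K_2$.

## 6 Optimality of the Lanczos algorithm

Now let $A$ be any symmetric matrix, and let $b$ be the starting vector. We treat the smallest eigenvalue $\lambda_1$; the largest, which is the one considered in [6], follows by passing to $-A$. Since the algorithm may know the eigenvalues, its task is to output a vector. Kuczyński [5] studied a different question, that of finding any eigenpair with small residual from Krylov information.

### 6.1 Eigenvector approximation

**Theorem 6.1** *Let $\lambda_1$ be simple, with unit eigenvector $v$ such that $v^Tb>0$. For every $k$-product algorithm there is $U\in\mathcal U$ with*

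$$\|v-x(U)\|_2\ \ge\ \min_{x\in\mathcal K_{k+1}}\|v-x\|_2=\sin\angle(v,\mathcal K_{k+1}).$$

*Some $k$-product algorithm attains equality for all $U\in\mathcal U$.*

*Proof:* The hypotheses of Theorem 3.1 hold with $\sigma=\lambda_1$, $x_*=v$ and $g=1$. Argue as for Theorem 4.1. ■

The angle bounded by the Kaniel–Saad theory, and evaluated for Chebyshev nodes in [6, Theorem 6.2], is thus the exact minimax error over all deterministic algorithms.

### 6.2 Eigenvalue approximation

For a nonzero subspace $V$, let $\theta(V)$ be the minimum of $x^TAx/x^Tx$ over nonzero $x\in V$. The Lanczos algorithm finds $\theta(\mathcal K_j)$ and a minimizing vector with $j$ products.

**Lemma 6.1** *If $b$ is not orthogonal to the eigenspace of $\lambda_1$, then every maximal chain satisfies $\theta(W_k)\ge\theta(\mathcal K_{k+1})$.*

*Proof:* Put $V_j=W_j+AW_j+\dots+A^{k-j}W_j$, so that $V_0=\mathcal K_{k+1}$ and $V_k=W_k$. It suffices to prove $\theta(V_{j-1})\le\theta(V_j)$ for $1\le j\le k$. In a step (K) this follows from $V_j\subseteq V_{j-1}$.

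In a step (P), write $\xi=\xi_j$ and $\eta=\theta(V_j)$. By (3.2), $(\xi I-A)V_j\subseteq V_{j-1}$.

Suppose first that $\xi>\eta$. Let $x\in V_j$ attain $\eta$, and put $r=(A-\eta I)x$. Then $r\perp V_j$; in particular $r\perp x$ and $r\perp W_{j-1}$. The vector

$$x'=(\xi I-A)x=(\xi-\eta)x-r$$

is nonzero and lies in $V_{j-1}$. Using (3.2) with $d=r$, we obtain

$$x'^T(A-\eta I)x'=-2(\xi-\eta)\|r\|_2^2+r^T(A-\eta I)r\le-(\xi-\eta)\|r\|_2^2\le0.$$

So $\theta(V_{j-1})\le\eta$.

Suppose next that $\xi\le\eta$. If $V_{j-1}\ne W_{j-1}$, then $V_{j-1}$ contains a nonzero vector orthogonal to $W_{j-1}$, and (3.2) gives $\theta(V_{j-1})\le\xi\le\eta$. Otherwise $W_{j-1}$ is $A$-invariant. As it contains $b$, it contains an eigenvector for $\lambda_1$, and $\theta(V_{j-1})=\lambda_1\le\eta$. ■

**Theorem 6.2** *Suppose that $b$ is not orthogonal to the eigenspace of $\lambda_1$. For every $k$-product algorithm with nonzero output there is $U\in\mathcal U$ such that*

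$$\frac{x(U)^TA\,x(U)}{x(U)^Tx(U)}\ \ge\ \theta(\mathcal K_{k+2}).$$

*Proof:* Let the algorithm make one more product, with its output as $q_{k+1}$. Lemma 2.1 with the maximal rule gives $U$ such that $x(U)=p_{k+1}\in W_{k+1}$. Apply Lemma 6.1 with $k+1$ in place of $k$. ■

## 7 Conclusions

For symmetric positive definite systems, question (1.2) has an exact answer. The CG error at step $k+1$ is the best that $k$ deterministically chosen products can guarantee on the rotated copies of the system, in every dimension. The slow examples of Li and Meinardus are therefore slow for every deterministic matrix-vector solver, and (1.1), shifted by one step, is the minimax error of the problem itself.

The conjecture of Traub and Woźniakowski holds up to one product for positive definite classes, and for all classes as long as $m(\varepsilon)\le n/2-1$. In general it is false: for real nonsymmetric classes Chou's factor 2 is attained at $m(\varepsilon)=n/2$.

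We have not settled symmetric indefinite classes beyond $n/2-1$ products. Section 5.3 shows that the exact bound for a single matrix fails there. Whether $m^{\rm Kr}(\varepsilon)-m(\varepsilon)$ stays bounded for such classes remains open.

## References

[1] A. W. Chou, *On the optimality of Krylov information*, Journal of Complexity, 3 (1987), pp. 26–40.

[2] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[3] D. M. Gay, *Computing optimal locally constrained steps*, SIAM Journal on Scientific and Statistical Computing, 2 (1981), pp. 186–197.

[4] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numerische Mathematik, 33 (1979), pp. 181–193.

[5] J. Kuczyński, *On the optimal solution of large eigenpair problems*, Journal of Complexity, 2 (1986), pp. 131–162.

[6] R.-C. Li, *Sharpness in rates of convergence for CG and symmetric Lanczos methods*, Technical Report, Department of Mathematics, University of Kentucky, January 2005.

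[7] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numerische Mathematik, 5 (1963), pp. 14–23.

[8] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM Journal on Scientific and Statistical Computing, 4 (1983), pp. 553–572.

[9] A. S. Nemirovsky, *On optimality of Krylov's information when solving linear operator equations*, Journal of Complexity, 7 (1991), pp. 121–130.

[10] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, Journal of Complexity, 8 (1992), pp. 153–175.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] B. N. Parlett, *Some basic information on information-based complexity theory*, Bulletin of the American Mathematical Society, 26 (1992), pp. 3–27.

[13] A. Ruhe, *Rational Krylov sequence methods for eigenvalue computation*, Linear Algebra and its Applications, 58 (1984), pp. 391–405.

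[14] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[15] D. C. Sorensen, *Implicit application of polynomial filters in a $k$-step Arnoldi method*, SIAM Journal on Matrix Analysis and Applications, 13 (1992), pp. 357–385.

[16] J. F. Traub and H. Woźniakowski, *On the optimal solution of large linear systems*, Journal of the ACM, 31 (1984), pp. 545–559.

[17] J. F. Traub and H. Woźniakowski, *Perspectives on information-based complexity*, Bulletin of the American Mathematical Society, 26 (1992), pp. 29–52.
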